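# The limit and the sharp stability of the asymptotic-preserving neural network loss for gray radiative transfer equations with temperature-dependent opacity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what the micro-macro asymptotic-preserving neural network (APNN) loss $L^\epsilon$ controls for the gray radiative transfer equations (GRTEs) when the opacity depends on the temperature. The coefficients are smooth, the temperatures stay in a compact subset of $(0,\infty)$, and the loss is integrated exactly.

Suppose that the derivative of the opacity does not vanish and that the data are in local equilibrium. We show that every smooth temperature field compatible with the data, and with the total energy in the periodic case, is a uniform limit of trial functions with loss $O(\epsilon)$. The field need not solve the diffusion equation. Hence the asymptotic-preserving property does not imply uniform stability. On the torus we compute the least possible limit of $L^\epsilon/\epsilon$ along such approximations. It is an explicit weighted Kantorovich–Rubinstein norm of the residual of the diffusion equation.

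On the $d$-dimensional torus, for solutions with an $\epsilon$-uniform regularity bound, we also bound the squared space-time $L^2$ error by $C\big(L^\epsilon+(L^\epsilon/\epsilon)^{(d+2)/(d+1)}\big)$. This bound, capped at one, is optimal at constant states. In the same setting, a weight $1/\epsilon$ on the squared energy exchange residual restores uniform stability, and no weight of smaller order does.

## 1. Introduction

The GRTEs couple a transport equation for the radiation intensity to an energy balance for the material. In applications the opacity is usually a function of the material temperature, a standard model being $\sigma\propto T^{-3}$. When the Knudsen number $\epsilon$ is small, the solution is described by a nonlinear diffusion equation [2, 3]. Conventional asymptotic-preserving (AP) schemes capture this limit without resolving the mean free path [4, 5].

Physics-informed neural networks [6] minimize the $L^2$ residual of the equations, and this residual loses the diffusion equation as $\epsilon\to0$. Jin, Ma and Wu [7] therefore introduced APNNs, whose loss tends to a least-squares loss of the limit system for each fixed trial function. The purpose is that a small loss should guarantee a small error for every $\epsilon$. For linear transport this has been proved by Lu, Wang and Xu [8] in the steady case, and by Bai, Chen and Wu [9] in the time-dependent case.

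Li, Jiang, Sun, Xu and Zhou [1] constructed a micro-macro APNN loss for the nonlinear GRTEs and supplemented it with labeled temperatures (MD-APNNs). They bound the squared $L^\infty_tL^2_x$ error by $C(\epsilon)L^\epsilon$, where the proof gives a constant of size $\exp(C/\epsilon^2)$. They leave temperature-dependent opacities for future work. An even-odd variant has since been applied to such opacities [10].

In this work we show that, for opacities with nonvanishing derivative, the expected uniform estimate is false, and we find what replaces it. All results assume smooth coefficients and temperatures bounded above and away from zero.

1. For equilibrium data with periodic or inflow conditions, every compatible smooth temperature field is approximated uniformly at loss $O(\epsilon)$ (Theorem 3.1). Finitely many labels do not prevent this.
2. On the torus, the diffusion equation reappears at order $\epsilon$. It does so as an $L^1$-type norm of a flux, with an exact constant, and not as a least-squares functional (Theorem 4.3).
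3. On the torus, for uniformly regular solutions, we obtain the optimal relation between the loss and the space-time $L^2$ error (Theorems 4.1 and 4.2). The best linear constant over this class is of order $1/\epsilon$, and changing one weight makes it uniform.

The failure concerns the exactly integrated loss, so it differs from the sampling and optimization failures studied in [11, 12]. Its cause is a small travelling temperature wave, which modulates the opacity and pumps energy. An effective drift of this kind was found for the linear heat equation with prescribed modulated coefficients by Torrent, Poncelet and Batsale [13]. Cancelling a prescribed flux error by the self-interaction of waves is the basic step of convex integration [14].

The upper bounds combine relative entropy (see [3, 15] for entropy methods in radiative transfer), a moment multiplier of the kind used in [16], and the $H^{-1}$ method for nonlinear diffusion [17]. The exact constant comes from a localization argument in the style of compensated compactness [18].

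Section 2 sets up the model and the loss. Section 3 states the approximation theorem and describes the waves. Section 4 contains the error estimates and the limit of the loss. Section 5 gives examples, and Section 6 concludes. The proofs of the theorems are in Appendices A–D.

## 2. The GRTEs and the micro-macro decomposition

### 2.1. The gray radiative transfer equations

Let $d\in\{1,2,3\}$, $0<\epsilon\le1$ and $Q=(0,\tau)\times D$. The set $D$ is either the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ or a bounded Lipschitz domain in $\mathbb R^d$.

The direction $\Omega$ ranges over $S^2$, and $\langle\cdot\rangle$ is the average over $S^2$. We regard $\mathbb R^d$ as a subspace of $\mathbb R^3$ and keep only the first $d$ components of angular moments. Thus $d=1$ is slab geometry.

We rescale time so that the speed of light is one, and use the variables $u=aT^4/4\pi$ and $E(u)=C_vT/4\pi$. The GRTEs become
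$$
\epsilon^2\partial_tI+\epsilon\,\Omega\cdot\nabla I=\sigma(u)(u-I),\qquad 
\epsilon^2\partial_tE(u)=\sigma(u)(\langle I\rangle-u).\tag{2.1}
$$
The initial data are $(I_0,u_0)$. In a bounded domain we prescribe $I=I_B$ on the inflow boundary $\Gamma_-$.

The following assumption is in force throughout.

**Assumption 2.1.** The functions $\sigma$ and $E$ are smooth on a compact interval $\mathcal U\subset(0,\infty)$, with $\sigma>0$ and $E'>0$.

### 2.2. The diffusion limit

Set $e(u)=u+E(u)$ and $\Phi'=1/(3\sigma)$. The diffusion limit of (2.1) is $\mathcal D(v)=0$, where
$$
\mathcal D(v):=\partial_te(v)-\Delta\Phi(v).\tag{2.2}
$$

### 2.3. The micro-macro decomposition and the APNN loss

Write $I=\rho+\epsilon g$. A triple $U=(\rho,g,u)$ is **admissible** if $u$ takes values in $\mathcal U$, and if $\rho,g,u$ and their first derivatives in $(t,x)$ are continuous on $\overline Q\times S^2$. On the torus, periodicity is built into the trial functions. The residuals are
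$$
\begin{aligned}
R_1&=\partial_t(\rho+E(u))+\operatorname{div}\langle\Omega g\rangle,\\
R_2&=\epsilon^2\partial_tg+\epsilon\,\Omega\cdot\nabla g-\epsilon\langle\Omega\cdot\nabla g\rangle+\Omega\cdot\nabla\rho+\sigma(u)g,\\
R_3&=\epsilon^2\partial_tE(u)-\sigma(u)(\rho-u),\\
R_4&=\langle g\rangle .
\end{aligned}\tag{2.3}
$$
We call $R_3$ the exchange residual. The symbol $\|\cdot\|$ denotes the $L^2$ norm in all free variables, with the normalized measure on $S^2$. The loss is
$$
L^\epsilon(U)=\sum_{i=1}^4\|R_i\|^2+\|I(0)-I_0\|^2+\|u(0)-u_0\|^2+\|I-I_B\|_{L^2(\Gamma_-)}^2,\tag{2.4}
$$
where the last term is absent on the torus. This is the loss of [1], up to fixed weights and the equivalent use of $u$ for $T$ in the initial term.

Formula (2.4) also makes sense for $\epsilon=0$. For fixed $U$ we have $L^\epsilon(U)\to L^0(U)$, and $L^0(U)=0$ implies $\mathcal D(u)=0$. This is the AP property.

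An **exact solution** is an admissible triple $U^{\rm ex}$ with zero loss. We measure the error by
$$
\operatorname{Err}(U)=\|I-I^{\rm ex}\|^2+\|u-u^{\rm ex}\|^2 .
$$

## 3. APNNs with temperature-dependent opacity

### 3.1. The APNN loss fails to select the diffusion limit

A **target** is a function $v\in C^\infty(\overline Q)$ with values in the interior of $\mathcal U$ such that $v(0)=u_0=I_0$ and

- on the torus, $\int_De(v(t))\,dx$ is independent of $t$;
- in a bounded domain, $v=I_B$ on $\Gamma_-$.

No differential equation is imposed on a target.

**Theorem 3.1.** *Assume $\sigma'\ne0$ on $\mathcal U$, and let $v$ be a target. There are $C,\eta_0>0$ such that, for all $0<\eta\le\eta_0$ and $0\le\epsilon\le\eta$, some admissible triple with $\langle g\rangle=0$ satisfies*
$$
\|u-v\|_{L^\infty}+\|I-v\|_{L^\infty}\le C\sqrt\eta,\qquad L^\epsilon(U)\le C\eta .
$$

The parameter $\eta$ is the wavelength of the perturbation. It may be much larger than the mean free path.

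**Corollary 3.2.** *Under the same assumptions, the following hold.*

*(i) For each $\vartheta>0$ there is one triple of $\tanh$ networks, independent of $\epsilon$, with $\|u-v\|_{L^\infty}\le\vartheta$ and $L^\epsilon\le\vartheta$ for all sufficiently small $\epsilon\ge0$.*

*(ii) If exact solutions exist and $\operatorname{Err}\le C(\epsilon)L^\epsilon$ for all admissible triples, then $C(\epsilon)\ge c/\epsilon$ for small $\epsilon$.*

*Proof.* For (i), apply the theorem with $\epsilon=0$ and $\eta$ small, and smooth $g$ in $\Omega$ if necessary. One-hidden-layer $\tanh$ networks are dense in $C^1$ on compact sets [19]. On the torus we use $\cos x_i,\sin x_i$ as inputs. This gives networks with $\|u-v\|_{L^\infty}\le\vartheta$ and $L^0<\vartheta$, and the AP property finishes the argument.

For (ii), replace $e(v)$ by $e(v)+\partial_{x_1}\phi$, with a small nonzero $\phi\in C_c^\infty(Q)$ supported in a small ball. This gives a second target. One of the two targets is at least a fixed distance from $u^{\rm ex}$. Apply the theorem to it with $\eta=\epsilon$. ∎

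**Remark 3.1.** If $v$ takes the labeled values, the data term of MD-APNNs is also $O(\eta)$. The function $\phi$ above can be supported away from the labeled points. Hence a fixed finite set of labels does not restore uniform stability.

**Remark 3.2.** When $\langle g\rangle=0$, the equation residuals of the even-odd loss of [10] are, up to fixed factors, $R_1$, $R_3$, the odd part of $R_2$, and the even part of $\epsilon^2R_1+\epsilon R_2-R_3$. Theorem 3.1 therefore holds for that loss too.

### 3.2. Travelling waves

Let $\Pi f=\langle f\rangle$ and $\Pi^\perp=1-\Pi$. For $\alpha\in[0,1]$ define
$$
M_\alpha=\Pi+\alpha^2\Pi^\perp,\qquad V_\alpha=\Pi\Omega+\Omega\Pi+\alpha\Pi^\perp\Omega\Pi^\perp .
$$
Thus $M_1=1$ and $V_1=\Omega$. If $\epsilon=\alpha\eta$, $\langle g\rangle=0$ and $f=\rho+\eta g$, then $\langle R_2\rangle=0$ and
$$
\eta^2R_1+\eta R_2=\eta^2M_\alpha\partial_tf+\eta V_\alpha\cdot\nabla f+\sigma(u)\Pi^\perp f+\eta^2\partial_tE(u).\tag{3.1}
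$$

Fix a state $v\in\mathcal U$ and evaluate $\sigma,E'$ there. For $(\omega,k)\in\mathbb R^{1+d}\setminus\{0\}$ put
$$
\begin{gathered}
A_\alpha=-i\omega M_\alpha+ik\cdot V_\alpha+\sigma\Pi^\perp,\qquad \psi_\alpha=A_\alpha^{-1}(i\omega E'),\\
b_\alpha=\operatorname{Re}\langle\Omega\psi_\alpha\rangle,\qquad z_\alpha=\sigma(1-\langle\psi_\alpha\rangle)-i\alpha^2\omega E' .
\end{gathered}\tag{3.2}
$$

Consider a perturbation $\sqrt\eta\,a\cos(k\cdot x/\eta-\omega t/\eta^2)$ of $u$. As Proposition A.1 makes precise, it contributes $\eta a^2|z_\alpha|^2/2$ per unit volume to the loss. It also creates the mean energy flux $-\sigma'a^2b_\alpha/(2\sigma)$, which is of order one.

The best ratio of flux to cost is described by the function
$$
p(\beta)=\sup_{\omega\in\mathbb R,\ \kappa>0}\frac{\beta|\omega|\,|1+\operatorname{Re}(KZ)|}{\kappa\,|1-\beta Z|^2},\qquad 
K=\frac12\int_{-1}^1\frac{ds}{1-i\omega+i\kappa s},\qquad Z=\frac{i\omega}{1-K}.\tag{3.3}
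$$

**Lemma 3.3.** *(i) The operator $A_\alpha$ is invertible on $C(S^2)$, and its inverse depends smoothly on $(\alpha,v,\omega,k)$. For $k\neq0$,*
$$
b_\alpha=\omega\big(E'+\operatorname{Re}\langle\psi_\alpha\rangle\big)k/|k|^2 .\tag{3.4}
$$

*(ii) For each $\lambda>0$, the operators $A_1^{-1}$ are uniformly bounded on $L^2(S^2)$ for $|(\omega,k)|\ge\lambda$.*

*(iii) The function $p$ is continuous on $(0,\infty)$, with $0<p\le1$. Moreover*
$$
|z_1|\ge\sigma,\qquad \sup_{(\omega,k)\ne0}\frac{|b_1|}{|z_1|^2}=\frac{p(E')}{\sigma^2}.
$$

Lemma 3.3 and Theorem 3.1 are proved in Appendix A.

## 4. The convergence analysis

In this section $D=\mathbb T^d$ and
$$
\gamma=\frac{d+2}{d+1}.
$$
The constants in $\lesssim$ and $\asymp$ are independent of $\epsilon$ and of the trial functions.

**Assumption 4.1.** The solution under consideration satisfies $\epsilon^{-1}|I-u|+|\partial_tu|+|\nabla u|\le M$ on $\overline Q\times S^2$.

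This condition excludes initial layers of order one. It is never imposed on trial functions. Constant equilibria satisfy it with $M=0$.

**Theorem 4.1.** *Let $U^{\rm ex}$ be an exact solution and let $U$ be admissible.*

*(a) With a constant that depends on $U^{\rm ex}$ only through $\|I_0\|$,*
$$
\operatorname{Err}(U)\lesssim\big(\epsilon+L^\epsilon(U)/\epsilon\big)^\gamma .
$$

*(b) If $U^{\rm ex}$ satisfies Assumption 4.1, then, with constants depending on $M$,*
$$
\operatorname{Err}(U)\lesssim L^\epsilon(U)+\big(\|R_3\|^2/\epsilon\big)^\gamma,\tag{4.1}
$$
$$
\operatorname{Err}(U)\lesssim L^\epsilon(U)+\|R_3\|^2/\epsilon\le 2L^\epsilon(U)/\epsilon .\tag{4.2}
$$

**Theorem 4.2.** *Let $I^{\rm ex}=u^{\rm ex}=\bar u$ be a constant in the interior of $\mathcal U$, with $\sigma'(\bar u)\ne0$. For all $\epsilon,\ell\in(0,1]$,*
$$
\sup\{\operatorname{Err}(U):U\text{ admissible},\ L^\epsilon(U)\le\ell\}\asymp\min\{1,\ \ell+(\ell/\epsilon)^\gamma\}.
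$$
*Moreover, for small $\epsilon$ there is an admissible triple with $\operatorname{Err}\gtrsim1$ and $\|R_3\|^2\lesssim\epsilon$ for which every other term of the loss is exactly zero.*

**Remark 4.1.** By (4.2), the loss $L^\epsilon+\epsilon^{-1}\|R_3\|^2$ is uniformly stable under Assumption 4.1. By Theorem 4.2, a weight $o(1/\epsilon)$ on $\|R_3\|^2$ fails, whatever weights the other terms receive.

The reweighted loss can still be written in AP form. Introduce a network $\xi$ and set $\rho=u+\sqrt\epsilon\,\xi$. Then $R_3/\sqrt\epsilon=\epsilon^{3/2}\partial_tE(u)-\sigma(u)\xi$, so no negative power of $\epsilon$ occurs. Rescaled correctors of a similar kind are used for linear transport in [9].

Finally, we identify the limit of $L^\epsilon/\epsilon$. Assume $\sigma'\ne0$ on $\mathcal U$ and define
$$
\Lambda(v)=\frac{\sigma(v)^3}{|\sigma'(v)|\,p(E'(v))}.
$$
For measurable $v:Q\to\mathcal U$, interpret $\mathcal D(v)$ as a distribution and set
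$$
\mathcal F(v)=\sup\big\{(\mathcal D(v),\varphi):\ \varphi\in C_c^\infty((0,\tau)\times\mathbb T^d),\ |\nabla\varphi|\le\Lambda(v)\text{ a.e.}\big\}.
$$
This is a weighted Kantorovich–Rubinstein norm of $\mathcal D(v)$. It vanishes exactly on weak solutions of the diffusion equation.

**Theorem 4.3.** *Assume $\sigma'\neq0$ on $\mathcal U$ and $I_0=u_0$.*

*(i) If admissible triples $U^\epsilon$ satisfy $u^\epsilon\to v$ uniformly, then*
$$
\liminf_{\epsilon\to0}L^\epsilon(U^\epsilon)/\epsilon\ge\mathcal F(v).
$$
*If $u^\epsilon\to v$ only in $L^2(Q)$, the lower bound holds with $c\mathcal F(v)$, for a fixed $c>0$.*

*(ii) For every target $v$ there are admissible triples with $u^\epsilon,I^\epsilon\to v$ uniformly and $L^\epsilon(U^\epsilon)/\epsilon\to\mathcal F(v)$. In this case*
$$
\mathcal F(v)=\inf\Big\{\int_Q\Lambda(v)|j|:\ j\in C^\infty(\overline Q;\mathbb R^d),\ \mathcal D(v)+\operatorname{div}j=0\Big\}.\tag{4.3}
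$$

Theorems 4.1, 4.2 and 4.3 are proved in Appendices B, C and D, respectively.

## 5. Examples

Take $d=1$ and $\sigma\propto T^{-3}$, so that $\sigma'=-3\sigma/(4u)$.

### 5.1. A flux without a temperature gradient

Let $\alpha=0$, $k=1$ and $\omega=1/(3\sigma)$ at a constant state $v$. Solving (3.2) gives
$$
\psi_0=\tfrac12E'(i-1)(1-i\Omega_1/\sigma),\qquad b_0=E'/(6\sigma).
$$
To leading order, a wave of amplitude $a\sqrt\eta$ therefore carries the flux $E'a^2/(16v\sigma)$ through a medium of constant mean temperature. Its loss is $O(\eta)$.

### 5.2. A profile that does not diffuse

On the torus let $T_0=(3+\sin x)/4$ and $I_0=u_0$, with the range of $u_0$ in the interior of $\mathcal U$. The frozen profile $v(t,x)=u_0(x)$ is a target. By Theorem 4.3, the least asymptotic loss of trial functions converging uniformly to it is
$$
\epsilon\,\tau\min_{c\in\mathbb R}\int_{\mathbb T}\frac{4u_0\,\sigma(u_0)^2}{3p(E'(u_0))}\,\big|\partial_x\Phi(u_0)-c\big|\,dx+o(\epsilon).
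$$

## 6. Conclusion

When $\sigma'\ne0$, a small APNN loss does not imply closeness to the diffusion limit, although the loss is AP. On the torus, the loss enforces the diffusion equation only at order $\epsilon$. For uniformly regular periodic solutions, the weight $1/\epsilon$ on the squared exchange residual is sufficient for uniform stability, and it is necessary already at constant states.

The upper bounds are proved in the space-time $L^2$ norm and do not cover boundary layers or vanishing temperatures. The results describe the loss, and make no claim about which trial function a particular optimizer finds. They do not conflict with the experiments of [1], where the opacity is independent of the temperature.

## Appendix A. Proof of Theorem 3.1

### A.1. Proof of Lemma 3.3

(i) The operator $A_\alpha$ is a finite-rank perturbation of multiplication by the nonvanishing function $\sigma-i\alpha^2\omega+i\alpha k\cdot\Omega$. It therefore suffices to prove injectivity.

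If $A_\alpha f=0$, then $0=\operatorname{Re}\langle\bar fA_\alpha f\rangle=\sigma\langle|\Pi^\perp f|^2\rangle$, so $f$ is constant. Then $(k\cdot\Omega-\omega)f=0$, so $f=0$. Smooth dependence follows from the smoothness of inversion.

By rotational symmetry, $b_\alpha$ is parallel to $k$, and it vanishes if $k=0$. Averaging $A_\alpha\psi_\alpha=i\omega E'$ over $S^2$ gives (3.4).

(ii) Dividing $(\omega,k)$ by $\sigma$ reduces (ii) and (iii) to the case $\sigma=1$. Indeed, $\psi_1$ and $b_1$ are unchanged, while $A_1$ and $z_1$ are divided by $\sigma$. With $\kappa=|k|$, the equation $A_1f=s$ is solved by
$$
f=\frac{\langle f\rangle+s}{1-i\omega+ik\cdot\Omega},\qquad (1-K)\langle f\rangle=\Big\langle\frac{s}{1-i\omega+ik\cdot\Omega}\Big\rangle .
$$
The function $K$ is continuous, satisfies $|K|<1$ away from the origin, and tends to zero at infinity. This proves (ii).

(iii) The same formula gives $\langle\psi_1\rangle=E'KZ$ and $z_1=1-E'Z$. By (3.4), the supremum in (iii) equals $p(E')$. For $\kappa>0$,
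$$
\operatorname{Im}K=\frac1{4\kappa}\log\frac{1+(\omega+\kappa)^2}{1+(\omega-\kappa)^2},\qquad \operatorname{Re}Z=-\frac{\omega\operatorname{Im}K}{|1-K|^2}\le0 .
$$
Hence $|z_1|\ge1$, also for $\kappa=0$ by continuity.

The definitions can be written as
$$
(-i\omega+ik\cdot\Omega)\psi_1+(\psi_1-1)=-z_1,\qquad -i\omega E'-\langle\psi_1-1\rangle=z_1 .
$$
Multiply the first equation by $\bar\psi_1$, average, add the second, and take real parts. This gives
$$
\langle|\psi_1-1|^2\rangle=-\operatorname{Re}\big(z_1\overline{\langle\psi_1-1\rangle}\big).
$$
Thus $|b_1|\le|z_1|\le|z_1|^2$, so $p\le1$. Positivity follows from (3.4) with $|k|=1$ and $\omega$ small.

Finally, for $\beta<\beta'$ the inequality $\operatorname{Re}Z\le0$ gives
$$
|1-\beta Z|\le|1-\beta'Z|\le(\beta'/\beta)|1-\beta Z|.
$$
Hence $\beta/\beta'\le p(\beta')/p(\beta)\le\beta'/\beta$, and $p$ is continuous. ∎

### A.2. The wave expansion

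**Proposition A.1.** *Let $v\in C^\infty(\overline Q)$ take values in the interior of $\mathcal U$, and let $\alpha\in[0,1]$. Take frequencies $(\omega_l,k_l)$, $1\le l\le N$, with the $\omega_l$ linearly independent over $\mathbb Q$. Denote the quantities (3.2) at $(v,\omega_l,k_l)$ by $\psi^l,b^l,z^l$. Suppose that real amplitudes $a_l\in C^\infty(\overline Q)$ satisfy*
$$
\mathcal D(v)+\operatorname{div}j=0,\qquad j=-\frac{\sigma'(v)}{2\sigma(v)}\sum_la_l^2b^l .\tag{A.1}
$$
*Then, for small $\eta$ and $\epsilon=\alpha\eta$, there is an admissible triple with $\langle g\rangle=0$ such that, uniformly on $\overline Q\times S^2$,*
$$
\begin{gathered}
R_1=O(\eta),\qquad R_2=O(\eta^2),\qquad R_3=\sqrt\eta\sum_la_l\operatorname{Re}(z^le^{i\theta_l})+O(\eta),\\
u=v+\sqrt\eta\sum_la_l\cos\theta_l+O(\eta),\qquad \rho+\eta g=v+\sqrt\eta\sum_la_l\operatorname{Re}(\psi^le^{i\theta_l})+O(\eta).
\end{gathered}
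$$
*Here $\theta_l=(k_l/\eta+k_l')\cdot x-\omega_lt/\eta^2$, where $k_l'\in[0,1)^d$ is chosen so that $k_l/\eta+k_l'\in\mathbb Z^d$.*

*The constants are uniform in $\alpha$ if the amplitudes are uniformly bounded in $C^\infty$. On any open set where $v$ is constant and all amplitudes vanish, the triple equals $(v,0,v)$.*

*Proof.* Put $u_1=\sum_la_l\cos\theta_l$ and define $u$ by
$$
E(u)=E(v)+\sqrt\eta\,E'(v)u_1 .
$$
Taylor's formula gives $\sigma(u)=\sigma(v)+\sum_{n=1}^5\eta^{n/2}\sigma_n+O(\eta^3)$. Each $\sigma_n$ is a smooth function of $v$ times $u_1^n$, and $\sigma_1=\sigma'(v)u_1$. Also $\eta^2\partial_tE(u)=\sum_{n=1}^5\eta^{n/2}s_n$, where
$$
s_1=E'(v)\sum_la_l\omega_l\sin\theta_l,\quad s_2=s_3=0,\quad s_4=\partial_tE(v),\quad s_5=\sum_l\partial_t(E'(v)a_l)\cos\theta_l .
$$

Treat $\theta\in\mathbb T^N$ as an independent variable and set
$$
\mathcal A=\sum_l(-\omega_lM_\alpha+k_l\cdot V_\alpha)\partial_{\theta_l}+\sigma(v)\Pi^\perp,\qquad \nabla'=\nabla+\sum_lk_l'\partial_{\theta_l}.
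$$
On the harmonic $e^{i\nu\cdot\theta}$, the operator $\mathcal A$ acts as $A_\alpha$ at the frequency $\sum_l\nu_l(\omega_l,k_l)$. This frequency is nonzero when $\nu\ne0$. On the zero harmonic it acts as $\sigma(v)\Pi^\perp$. Hence $\mathcal A$ is invertible on trigonometric polynomials with zero mean in $(\theta,\Omega)$.

We seek $f=\sum_{n=0}^5\eta^{n/2}f_n$, where $f_0=v$ and the other terms have zero mean in $(\theta,\Omega)$. The coefficient of $\eta^{n/2}$ in (3.1) vanishes if
$$
\mathcal Af_n=-V_\alpha\cdot\nabla'f_{n-2}-M_\alpha\partial_tf_{n-4}-\sum_{i=1}^{n-1}\sigma_i\Pi^\perp f_{n-i}-s_n,\tag{A.2}
$$
with the convention $f_n=0$ for $n<0$. We check that the right side has zero mean for $1\le n\le5$.

By induction, both it and $f_n$ are multiplied by $(-1)^n$ under $\theta\mapsto\theta+(\pi,\dots,\pi)$. This settles odd $n$. In particular, $f_1=\sum_la_l\operatorname{Re}(\psi^le^{i\theta_l})$.

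For $n=2$ the right side is $-\Omega\cdot\nabla v-\sigma_1\Pi^\perp f_1$, which has zero angular mean. Let $[\cdot]$ denote the average in $\theta$. The first angular moment of (A.2) then gives
$$
\langle\Omega[f_2]\rangle=-\nabla\Phi(v)+j .
$$
For $n=4$ the mean of the right side is $-\operatorname{div}\langle\Omega[f_2]\rangle-\partial_te(v)$. This vanishes by (A.1).

Thus (3.1) is $O(\eta^3)$. Set $\rho=\langle f\rangle$ and $g=\Pi^\perp f/\eta$. Applying $\Pi$ and $\Pi^\perp$ to (3.1) gives the bounds on $R_1$ and $R_2$. Finally,
$$
R_3=\sqrt\eta\,\big(\alpha^2s_1+\sigma(v)(u_1-\langle f_1\rangle)\big)+O(\eta),
$$
which is the stated formula. The construction is local in $(t,x)$, and it inverts $A_\alpha$ at only finitely many frequencies. This gives the last two assertions. ∎

### A.3. Producing a prescribed flux

For $|k|=1$, Lemma 3.3(i) gives $b_\alpha=\omega(E'+O(\omega))k$ as $\omega\to0$, uniformly in $\alpha$ and $v$. Fix $2d$ small, positive, rationally independent frequencies $\omega_{i,\pm}$, with wave vectors $\pm\mathbf e_i$. The corresponding vectors $b$ are $\pm\beta_{i,\pm}\mathbf e_i$, where the $\beta_{i,\pm}$ are smooth in $(\alpha,v)$ and bounded below by a positive constant.

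Let $j$ be a smooth field. Choose $B>\|j\|_{L^\infty}$ and a smooth $\zeta$ equal to one on its support. Put
$$
a_{i,\pm}=\zeta\left(\frac{2\sigma(v)}{|\sigma'(v)|\,\beta_{i,\pm}}\Big(B\mp\frac{\operatorname{sign}\sigma'}2\,j_i\Big)\right)^{1/2}.\tag{A.3}
$$
These amplitudes are smooth, and the flux they define in (A.1) is exactly $j$.

Now let $v$ be a target. There is a smooth $j$ with $\operatorname{div}j=-\mathcal D(v)$. On the torus, $\mathcal D(v)$ has zero spatial mean, and we take $j=-\nabla\Delta^{-1}\mathcal D(v)$. In a bounded domain, we extend $\mathcal D(v)$ smoothly and integrate in $x_1$.

Apply Proposition A.1 with $\alpha=\epsilon/\eta$ and the amplitudes (A.3), taking $\zeta=1$. Since $I=\Pi f+\alpha\Pi^\perp f$, both $u-v$ and $I-v$ are $O(\sqrt\eta)$. Every term of (2.4) is therefore $O(\eta)$. This proves Theorem 3.1. ∎

## Appendix B. Proof of Theorem 4.1

### B.1. The flux of a trial function

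Let $U^*$ be an admissible solution of $R_1=\dots=R_4=0$ that satisfies Assumption 4.1. Its initial data are arbitrary. For an admissible $U$, a tilde denotes the difference between a quantity for $U$ and the same quantity for $U^*$. Set
$$
h=\tilde I-\tilde u,\qquad J=\langle\Omega g\rangle,\qquad F=\langle\Omega h\rangle=\epsilon\tilde J,\qquad R^2=\sum_{i=1}^4\|R_i\|^2,
$$
$$
\delta^2=\|R_3\|^2+\epsilon R\|\tilde u\|+\epsilon^2\big(R^2+\|\tilde u\|^2+\|\tilde I(0)\|^2+\|\tilde u(0)\|^2\big).\tag{B.1}
$$

Fix a smooth probability density $\chi$ with compact support in $(0,1)\times\{|y|<1\}$, and define
$$
w(t,x)=\iint\chi(s,y)\,\tilde u\big((t-\epsilon^2s)_+,x-\epsilon y\big)\,ds\,dy,\qquad m=u^*+w,
$$
$$
P=\langle\Omega\otimes\Omega\,(\tilde I-w)\rangle,\qquad \Theta=|\tilde u-w|+\epsilon|\nabla w|+\epsilon^2|\partial_tw| .
$$
Since $\tilde u$ is bounded, so are $m$ and $\Theta$. Extend $\sigma$ to a smooth positive function on $\mathbb R$, and extend $\Phi$ accordingly. The pumped flux is
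$$
\mathcal Q=-\frac{\sigma'(m)}{\sigma(m)^2}\big(\epsilon\,\partial_tw\,F+P\nabla w\big)-\frac{\sigma(u)-\sigma(m)}{\epsilon\,\sigma(m)}F .\tag{B.2}
$$

**Lemma B.1.** *We have*
$$
\|h\|+\|P\|+\|\Theta\|+\epsilon^2\|\partial_t\tilde u\|+\epsilon\sup_t\big(\|\tilde I(t)\|+\|\tilde u(t)\|\big)\lesssim\delta,\tag{B.3}
$$
$$
\|\mathcal Q\|_{L^1(Q)}\lesssim\delta^2/\epsilon,\qquad\|\mathcal Q\|\lesssim\delta/\epsilon .\tag{B.4}
$$
*Moreover*
$$
\tilde J+\nabla\big(\Phi(u)-\Phi(u^*)\big)=\mathcal Q+\epsilon\,\partial_tG_1+\operatorname{div}G_2+G_3+G_4,\tag{B.5}
$$
*where*
$$
\|G_1\|+\epsilon\sup_t\|G_1(t)\|+\|G_2\|\lesssim\delta,\qquad \|G_3\|\lesssim R+\delta,\qquad |G_4|\le CM|\tilde u| .
$$

*Proof.* **Step 1: relative entropy.** Put
$$
r=R_3-\epsilon\sigma(u)R_4,\qquad q=\epsilon R_1+R_2-\sigma(u)R_4,\qquad s=(\sigma(u)-\sigma(u^*))(I^*-u^*).
$$
Then $\|q\|\lesssim R$, $|s|\lesssim\epsilon M|\tilde u|$, and $\|r\|+\|s\|+\epsilon\|q\|\lesssim\delta$. From (2.3),
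$$
\begin{aligned}
\epsilon^2\partial_t\tilde I+\epsilon\,\Omega\cdot\nabla\tilde I+\sigma(u)h&=-r-s+\epsilon q,\\
\epsilon^2\partial_t\tilde E-\sigma(u)\langle h\rangle&=r+\langle s\rangle .
\end{aligned}\tag{B.6}
$$

Let $H=\int_{u^*}^u(y-u^*)E'(y)\,dy$, which is comparable to $\tilde u^2$. Multiply the equations by $\tilde I$ and $\tilde u$, average, and add:
$$
\begin{aligned}
&\epsilon^2\partial_t\big(\tfrac12\langle\tilde I^2\rangle+H\big)+\tfrac\epsilon2\operatorname{div}\langle\Omega\tilde I^2\rangle+\sigma(u)\langle h^2\rangle\\
&\qquad=-\langle(r+s)h\rangle+\epsilon\langle q\tilde I\rangle+\epsilon^2\big(E'(u^*)\tilde u-\tilde E\big)\partial_tu^* .
\end{aligned}\tag{B.7}
$$
The last term is $O(\epsilon^2M\tilde u^2)$. Integrate, write $\tilde I=h+\tilde u$, and use Young's inequality. This gives the bounds on $\|h\|$ and on the supremum in (B.3).

We also have $E'(u)\partial_t\tilde u=\partial_t\tilde E-(E'(u)-E'(u^*))\partial_tu^*$. Hence the second equation of (B.6) gives $\epsilon^2\|\partial_t\tilde u\|\lesssim\delta$.

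**Step 2: oscillations at scale $\epsilon$.** The first angular moment of (B.6) is
$$
\epsilon^2\partial_tF+\tfrac\epsilon3\nabla\tilde u+\epsilon\operatorname{div}\langle\Omega\otimes\Omega\,h\rangle+\sigma(u)F=\langle\Omega(\epsilon q-s)\rangle .\tag{B.8}
$$
Let $S=\epsilon\nabla(1-\epsilon^2\Delta)^{-1}$, which has norm at most one on $L^2$. Put
$$
\Gamma^2=\int_Q\epsilon\nabla\tilde u\cdot S\tilde u=\|S\tilde u\|^2+\|\epsilon\nabla S\tilde u\|^2 .
$$
Test (B.8) with $S\tilde u$ and integrate by parts in $t$ and $x$. We obtain
$$
\Gamma^2\lesssim\epsilon^2\sup_t\|F(t)\|\|\tilde u(t)\|+\epsilon^2\|F\|\|\partial_t\tilde u\|+\delta\Gamma\lesssim\delta^2+\delta\Gamma .
$$
Thus $\Gamma\lesssim\delta$.

The quadratic form $\Gamma^2$ has Fourier symbol $\epsilon^2|\xi|^2/(1+\epsilon^2|\xi|^2)$. Consequently, a spatial translation by at most $\epsilon$ changes $\tilde u$ by $O(\delta)$ in $L^2$. By Step 1, so does a time shift by at most $\epsilon^2$. Each of $w-\tilde u$, $\epsilon\nabla w$ and $\epsilon^2\partial_tw$ is an integral of such differences against $\chi$ or a derivative of $\chi$. Hence $\|\Theta\|\lesssim\delta$.

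Since $\tilde I-w=h+(\tilde u-w)$, we also have $\|P\|\lesssim\delta$. Since $u-m=\tilde u-w$, we have $\epsilon|\mathcal Q|\lesssim\Theta(|F|+|P|)$. The $L^2$ and $L^\infty$ bounds on $\Theta$ now give (B.4).

**Step 3: the identity.** Rewrite (B.8) as
$$
\epsilon\,\partial_tF+\tfrac13\nabla w+\operatorname{div}P+\sigma(u)\tilde J+(\sigma(u)-\sigma(u^*))J^*=\langle\Omega q\rangle .
$$
Divide by $\sigma(m)$, move this factor inside the derivatives of $F$ and $P$, and use
$$
\nabla(\Phi(m)-\Phi(u^*))=\frac{\nabla w}{3\sigma(m)}+(\Phi'(m)-\Phi'(u^*))\nabla u^* .
$$
This gives (B.5) with
$$
\begin{aligned}
G_1&=-F/\sigma(m),\qquad G_2=-P/\sigma(m)+(\Phi(u)-\Phi(m))\operatorname{Id},\\
G_3&=\frac{\langle\Omega q\rangle}{\sigma(m)}-\frac{\sigma'(m)}{\sigma(m)^2}\big(\epsilon\,\partial_tu^*F+P\nabla u^*\big)+(\Phi'(m)-\Phi'(u))\nabla u^*,\\
G_4&=(\Phi'(u)-\Phi'(u^*))\nabla u^*-\frac{\sigma(u)-\sigma(u^*)}{\sigma(m)}J^* .
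\end{aligned}
$$
The stated bounds follow from (B.3), Assumption 4.1 and $|J^*|\le M$. ∎

### B.2. The $H^{-1}$ estimate

Write $L=L^\epsilon(U)$ and $Y=\|u-u^{\rm ex}\|$. Admissibility gives $Y\lesssim1$.

For part (b), take $U^*=U^{\rm ex}$. Then
$$
\delta^2\lesssim\|R_3\|^2+\epsilon\sqrt L\,Y+\epsilon^2(L+Y^2).\tag{B.9}
$$

For part (a), take a constant equilibrium as $U^*$. Apply Lemma B.1 to both $U$ and $U^{\rm ex}$, subtract the two identities (B.5), and let $\delta$ be the sum of the two quantities (B.1). Then $G_4=0$ and
$$
\delta^2\lesssim L+\epsilon^2.\tag{B.10}
$$

In both cases, (B.5) holds for $J-J^{\rm ex}$ and $\Phi(u)-\Phi(u^{\rm ex})$, with the stated bounds and with $|G_4|\lesssim|u-u^{\rm ex}|$. Also
$$
\operatorname{Err}\lesssim Y^2+\delta^2\lesssim1+L .\tag{B.11}
$$

Let $y=\rho+E(u)-\rho^{\rm ex}-E(u^{\rm ex})$. It satisfies
$$
\partial_ty+\operatorname{div}(J-J^{\rm ex})=R_1.\tag{B.12}
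$$
Write $y=y_1+y_2$, where $y_1=e(u)-e(u^{\rm ex})$ is bounded. Since $\rho-u=\langle I-u\rangle-\epsilon R_4$, we have $\|y_2\|\lesssim\delta$. Put
$$
\varphi=(1-\Delta)^{-1}y,\qquad n(t)=\|\varphi(t)\|_{H^1},\qquad X=\sup_tn(t).
$$

We first bound $n(0)$. The identity $\epsilon^2\partial_tR_4=\langle R_2\rangle-\sigma(u)R_4$ and the trace inequality in time give
$$
\epsilon^2\|R_4(0)\|^2\lesssim\epsilon^2\|R_4\|^2+\|R_4\|\,\|\epsilon^2\partial_tR_4\|\lesssim L .
$$
Together with the initial terms of the loss, this yields $n(0)^2\lesssim L$.

Test (B.12) with $\varphi$ on $(0,t)\times D$ and insert (B.5). Since $e$ and $\Phi$ have positive derivatives, the diffusion term satisfies
$$
(\Phi(u)-\Phi(u^{\rm ex}))\Delta\varphi\le-c|u-u^{\rm ex}|^2+C(\varphi^2+y_2^2).
$$
The remaining terms are bounded as follows.

- By (B.12), $\epsilon\|\partial_t\nabla\varphi\|\lesssim\delta$. After integration by parts in time, $G_1$ contributes $O(\delta X+\delta^2)$.
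- The term $G_2$ contributes $O(\delta\|y\|)=O(\delta Y+\delta^2)$.
- The terms $G_3$ and $R_1$ contribute $O((\sqrt L+\delta)X)$.
- The term $G_4$ contributes at most $\frac c2\int_0^t\|u-u^{\rm ex}\|_{L^2(D)}^2+C\int_0^tn^2$.

It remains to treat $\mathcal Q$. For $0<\lambda\le1$ we have $\|e^{\lambda^2\Delta}\nabla\varphi\|_{L^\infty}\lesssim\lambda^{-d/2}X$. The operator
$$
(1-e^{\lambda^2\Delta})\nabla(1-\Delta)^{-1}=\int_0^{\lambda^2}\nabla e^{s\Delta}\big(1-(1-\Delta)^{-1}\big)\,ds
$$
has norm $O(\lambda)$ on both $L^\infty$ and $L^2$. Apply it to $y_1$ and $y_2$, respectively. By (B.4),
$$
\int_Q|\mathcal Q||\nabla\varphi|\lesssim\frac{\delta^2}\epsilon\big(\lambda^{-d/2}X+\lambda\big).
$$
Choose $\lambda=\min\{1,X^{2/(d+2)}\}$. If $X=0$, the integral vanishes anyway. Gronwall's and Young's inequalities now give
$$
X^2+Y^2\lesssim L+\delta^2+\frac{\delta^2}\epsilon\big(X^{2/(d+2)}+X\big).\tag{B.13}
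$$

**Part (a).** If $L\ge\epsilon$, use (B.11). Otherwise (B.10) gives $\delta^2/\epsilon\lesssim\epsilon+L/\epsilon\le2$, so $X\lesssim1$ by (B.13). Young's inequality with exponents $d+2$ and $\gamma$ gives
$$
X^2+Y^2\lesssim L+\delta^2+(\delta^2/\epsilon)^\gamma .
$$
Since $L+\delta^2\lesssim(\epsilon+L/\epsilon)^2$ and $\gamma\le2$, part (a) follows from (B.11).

**Part (b).** If $L\ge1$ or $\|R_3\|^2\ge\epsilon$, both estimates follow from (B.11). Otherwise $\delta^2/\epsilon\lesssim1$ by (B.9), and again $X\lesssim1$. Then (B.9) and (B.13) give
$$
X^2+Y^2\lesssim L+\frac{\|R_3\|^2}\epsilon X^{2/(d+2)}+\sqrt L\,Y+\epsilon Y^2 .
$$
For $\epsilon$ below a fixed $\epsilon_0$, the last term is absorbed. Young's inequality and (B.11) give (4.1). Then (4.2) follows because $\|R_3\|^2/\epsilon\le1$.

For $\epsilon\ge\epsilon_0$, Gronwall's inequality applied to the spatial integral of (B.7) gives $\operatorname{Err}\lesssim L$. ∎

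## Appendix C. Proof of Theorem 4.2

The upper bound follows from (4.1) and (B.11). For the lower bound, the constant triple $\rho=u=\bar u+c\sqrt\ell$, $g=0$, with $c$ small, has loss at most $\ell$ and error $\gtrsim\ell$. The other term comes from concentrated waves.

**Step 1: a compactly supported example.** Choose a small nonzero $\phi\in C_c^\infty((0,1)^{1+d})$. Define
$$
e(v)=e(\bar u)+\partial_{x_1}\phi,\qquad j=\nabla\Phi(v)-\partial_t\phi\,\mathbf e_1 .
$$
Then $\mathcal D(v)+\operatorname{div}j=0$, and $\sigma'\ne0$ on the range of $v$. Use (A.3) with $\zeta\in C_c^\infty((0,1)^{1+d})$, and apply Proposition A.1 with $\alpha=1$. For $\eta\le\eta_0\le1$ this gives a pair $(I,u)$ that equals $(\bar u,\bar u)$ outside a compact subset of the unit cube, and that satisfies $\|u-\bar u\|\gtrsim1$.

Let $\epsilon/\eta_0\le\lambda\le\min\{1,\sqrt\tau\}$ and $\eta=\epsilon/\lambda$. Rescale the pair by $(t,x)\mapsto(t/\lambda^2,x/\lambda)$, and extend it by $\bar u$ outside $Q_\lambda=(0,\lambda^2)\times(0,\lambda)^d$. Then
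$$
\|u-\bar u\|^2\gtrsim\lambda^{d+2},\qquad\|R_3\|^2\lesssim\eta\lambda^{d+2}=\epsilon\lambda^{d+1}.
$$
The function
$$
f:=\epsilon^2\partial_t(I+E(u))+\epsilon\,\Omega\cdot\nabla I+\sigma(u)\Pi^\perp I
$$
is $O(\eta^3)$ and is supported in $Q_\lambda$.

**Step 2: removing $f$.** Let $h$ solve the linear transport problem
$$
\epsilon^2\partial_th+\epsilon\,\Omega\cdot\nabla h+\sigma(u)\Pi^\perp h=-f,\qquad h(0)=0 .
$$
Its coefficients and source are smooth in $(t,x)$, so the solution is too. Keep $u$, and set $\rho=\langle I+h\rangle$ and $g=\Pi^\perp(I+h)/\epsilon$. By (3.1), all terms of the loss now vanish except $\|R_3\|^2$. The exchange residual changes by $-\sigma(u)\langle h\rangle$.

Put $S=\eta\lambda^{d/2}$. We claim that
$$
\|\langle h\rangle\|\lesssim\lambda S.\tag{C.1}
$$
Since $\int\|f(t)\|\,dt\lesssim\epsilon^2S$, the energy estimate gives
$$
\sup_t\|h(t)\|\lesssim S,\qquad\|\Pi^\perp h\|\lesssim\epsilon S .
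$$
This proves (C.1) on the time interval $(0,\lambda^2)$.

Write $n=\langle h\rangle$ and $F=\langle\Omega h\rangle$. Then
$$
n(\lambda^2)=-\epsilon^{-2}\int_0^{\lambda^2}\langle f\rangle\,dt-\epsilon^{-1}\operatorname{div}\int_0^{\lambda^2}F\,dt .
$$
The first term has $L^2$ norm $O(S)$ and is supported in a cube of side $\lambda$. It has zero mean, by the definition of $f$. Poincaré's inequality bounds its $H^{-1}$ norm by $O(\lambda S)$. The second term obeys the same bound because $\|F\|\lesssim\epsilon S$.

For $t\ge\lambda^2$ the source vanishes and the opacity is the constant $\bar\sigma=\sigma(\bar u)$. Let $\varphi=(1-\Delta)^{-1}n$ and
$$
\mathcal G=\frac12\int_Dn\varphi+\frac\epsilon{\bar\sigma}\int_DF\cdot\nabla\varphi .
$$
The first two moment equations give
$$
\begin{aligned}
\bar\sigma\,\mathcal G'&=\int_D\langle\Omega\otimes\Omega\,h\rangle:\nabla^2\varphi-\int_DF\cdot\nabla(1-\Delta)^{-1}\operatorname{div}F\\
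&\le-\tfrac16\|n(t)\|^2+C\|n(t)\|_{H^{-1}}^2+C\|\Pi^\perp h(t)\|^2 .
\end{aligned}
$$
The second term of $\mathcal G$ is $O(\epsilon S\|n\|_{H^{-1}})$, and $\epsilon\le\lambda$. Gronwall's inequality proves (C.1).

Since $(\lambda S)^2\le\eta\lambda^{d+2}$, the corrected triple satisfies
$$
L^\epsilon=\|R_3\|^2\lesssim\epsilon\lambda^{d+1},\qquad\operatorname{Err}\gtrsim\lambda^{d+2}.\tag{C.2}
$$
A fixed $\lambda$ gives the last assertion of the theorem.

**Step 3: the choice of scale.** Take $\lambda=c_0\min\{1,\ell/\epsilon\}^{1/(d+1)}$ with $c_0$ small. Then $\lambda^{d+2}\asymp\min\{1,(\ell/\epsilon)^\gamma\}$.

If $\lambda\ge\epsilon/\eta_0$, then (C.2) gives loss at most $\ell$ and error $\gtrsim\lambda^{d+2}$. Otherwise $\lambda^{d+2}\lesssim\epsilon\lambda^{d+1}\lesssim\ell$, and the constant triple already suffices. ∎

## Appendix D. Proof of Theorem 4.3

### D.1. The lower bound

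Pass to a subsequence that realizes the lower limit. We may assume $L^\epsilon\lesssim\epsilon$. Apply Lemma B.1 with a constant reference state. Then $h=I-u$, $s=0$, $G_4=0$, and $\delta^2=\|R_3\|^2+o(\epsilon)$.

Insert (B.5) into the definition of $R_1$. All remainders except $\mathcal Q$ tend to zero in distributions, and $\rho+E(u)\to e(v)$ in $L^2$. Hence
$$
(\mathcal D(v),\varphi)=\lim_{\epsilon\to0}\int_Q\mathcal Q\cdot\nabla\varphi\qquad\text{for }\varphi\in C_c^\infty(Q).\tag{D.1}
$$
Together with (B.4), this proves the assertion for $L^2$ convergence.

Now suppose that $u\to v$ uniformly. Then $v$ is continuous and $m\to v$ uniformly. Set
$$
W=\langle h^2\rangle^{1/2}+|r|+\Theta+\epsilon^2|\partial_tu| .
$$
We have $\|W\|^2\lesssim\epsilon$ and $\epsilon|\mathcal Q|\lesssim W^2$.

**Lemma D.1.** *Let $(t_0,x_0)\in Q$ and $\vartheta>0$. There is a neighborhood of $(t_0,x_0)$ such that every real test function $\zeta$ supported in it satisfies*
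$$
\epsilon\Big|\int\zeta^2\mathcal Q\Big|\le\frac{\|\zeta R_3\|^2}{\Lambda(v(t_0,x_0))}+\vartheta\|\zeta W\|^2+o(\epsilon).
$$

Assume the lemma for the moment, and let $|\nabla\varphi|\le\Lambda(v)$. Cover the support of $\varphi$ by finitely many such neighborhoods, small enough that $\nabla\varphi$ varies by at most $\vartheta$ on each. Choose subordinate functions $\zeta_i$ with $\sum\zeta_i^2\le1$, with equality on that support. Then
$$
\epsilon\int\mathcal Q\cdot\nabla\varphi\le\|R_3\|^2+C\vartheta\epsilon+o(\epsilon).
$$
Since $\vartheta$ and $\varphi$ are arbitrary, (D.1) proves part (i).

*Proof of Lemma D.1.* In this proof, $\sigma,\sigma',E'$ without an argument are evaluated at $v(t_0,x_0)$. Work in a coordinate neighborhood where $|v-v(t_0,x_0)|<\mu$. The parameters $\mu,\lambda\in(0,1)$ will be chosen at the end. Put $\mathcal W=\|\zeta W\|=O(\sqrt\epsilon)$.

**Step 1: freezing the coefficients.** Let $\hat u,\hat h,\hat r$ be the Fourier transforms in $(t,x)$ of $\zeta u,\zeta h,\zeta r$. We scale the frequencies so that $\epsilon^2\partial_t$ and $\epsilon\nabla$ become $-i\omega$ and $ik$, and we normalize the transform to be unitary. For functions of $\Omega$, the symbol $|\cdot|$ denotes the $L^2(S^2)$ norm.

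With $\hat I=\hat h+\hat u$, the equations (B.6) give
$$
(-i\omega+ik\cdot\Omega)\hat I+\sigma\hat h+\hat r=f_1,\qquad-i\omega E'\hat u-\sigma\langle\hat h\rangle-\hat r=f_2 .\tag{D.2}
$$
The pair $f=(f_1,f_2)$ collects the errors from freezing the coefficients, the derivatives of $\zeta$, and the term $\epsilon\zeta q$. Thus
$$
\|f\|\le C\mu\mathcal W+O(\epsilon).
$$

Let $\hat m$ be the transform of the $\chi$-mollification of $\zeta u$, so that $|\hat m|\le|\hat u|$. Put
$$
\hat F=\langle\Omega\hat h\rangle,\qquad\hat P=\langle\Omega\otimes\Omega\,(\hat I-\hat m)\rangle .
$$
Commuting $\zeta$ with the mollifier, or with its scaled derivatives, produces errors $O(\epsilon)$ in $L^2$. Hence $\omega\hat m$, $k\hat m$, $\hat u-\hat m$ and $\hat P$ have norms at most $C\mathcal W+O(\epsilon)$.

By (B.2) and Plancherel's theorem,
$$
\epsilon\int\zeta^2\mathcal Q=-\frac{\sigma'}{\sigma^2}\int\mathsf q\,d\omega\,dk+O(\mu\mathcal W^2)+o(\epsilon),\tag{D.3}
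$$
where
$$
\mathsf q=\operatorname{Re}\Big[\overline{(-i\omega\hat m)}\,\hat F+\hat P\,\overline{(ik\hat m)}+\sigma\,\overline{(\hat u-\hat m)}\,\hat F\Big].\tag{D.4}
$$

**Step 2: the frequencies $|(\omega,k)|\ge\lambda$.** The first moment of (D.2) reads
$$
-i\omega\hat F+i\hat Pk+\sigma\hat F=\langle\Omega f_1\rangle-\tfrac i3k\hat m .
$$
Substituting this into (D.4) gives
$$
\mathsf q=\sigma\operatorname{Re}(\overline{\hat u}\hat F)-\operatorname{Re}\big(\overline{\hat m}\langle\Omega f_1\rangle\big).
$$

The sum of the equations (D.2) is $A_1\hat I=i\omega E'\hat u+f_1+f_2$. By Lemma 3.3,
$$
\hat I=\psi_1\hat u+O_\lambda(|f|),\qquad\hat r=z_1\hat u+O_\lambda(|f|),\qquad|\hat u|\le|\hat r|/\sigma+C_\lambda|f| .
$$
In particular, $\operatorname{Re}(\overline{\hat u}\hat F)=b_1|\hat u|^2+O_\lambda(|f||\hat u|)$. Using $|b_1|\le p(E')|z_1|^2/\sigma^2$, we obtain
$$
\int_{|(\omega,k)|\ge\lambda}|\mathsf q|\le\frac{p(E')}\sigma\|\zeta r\|^2+C_\lambda\mu\mathcal W^2+o(\epsilon).\tag{D.5}
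$$

**Step 3: the frequencies $|(\omega,k)|<\lambda$.** Multiply (B.7) by $\zeta^2$ and integrate. The flux $\langle\Omega\tilde I^2\rangle=\langle\Omega(2\tilde uh+h^2)\rangle$ is $O(\sqrt\epsilon)$ in $L^1$, and $\|q\|=O(\sqrt\epsilon)$. Therefore the density
$$
\mathsf d=\sigma|\hat h|^2+\operatorname{Re}\big(\hat r\,\overline{\langle\hat h\rangle}\big)
$$
has total integral $O(\mu\mathcal W^2)+o(\epsilon)$.

On the other hand, (D.2) gives $\mathsf d=\operatorname{Re}\big(\langle f_1\overline{\hat I}\rangle+f_2\overline{\hat u}\big)$. By Step 2, the integral of $|\mathsf d|$ over the high frequencies is at most $C_\lambda\mu\mathcal W^2+o(\epsilon)$. Hence
$$
\int_{|(\omega,k)|<\lambda}\mathsf d\le C_\lambda\mu\mathcal W^2+o(\epsilon).\tag{D.6}
$$

At low frequencies put $\mathsf n=|f|+\lambda|\hat h|$. The average of the first equation of (D.2) gives $-i\omega\hat u+\sigma\langle\hat h\rangle+\hat r=O(\mathsf n)$. Adding the second equation gives $\omega\hat u=O(\mathsf n)$. With the first moment, we conclude that
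$$
|\sigma\langle\hat h\rangle+\hat r|\lesssim\mathsf n,\qquad|k\hat u|\lesssim|\hat F|+\mathsf n .
$$
In particular, $\mathsf d=\sigma|\Pi^\perp\hat h|^2+O(\mathsf n|\hat h|)$. Thus (D.6) implies
$$
\int_{|(\omega,k)|<\lambda}\big(|\hat F|^2+|k\hat m|^2\big)\lesssim(\lambda+C_\lambda\mu)\mathcal W^2+o(\epsilon).
$$
Every term of (D.4) contains $\hat F$ or $k\hat m$. By the Cauchy–Schwarz inequality,
$$
\int_{|(\omega,k)|<\lambda}|\mathsf q|\lesssim(\lambda+C_\lambda\mu)^{1/2}\mathcal W^2+o(\epsilon).\tag{D.7}
$$

Combine (D.3), (D.5) and (D.7), and note that $\|r-R_3\|=O(\epsilon^{3/2})$. Choosing first $\lambda$ and then $\mu$ small proves the lemma. ∎

### D.2. The recovery sequence

**Step 1: duality.** Let $v$ be a target and $j_0=-\nabla\Delta^{-1}\mathcal D(v)$. By the Hahn–Banach theorem, the infimum in (4.3) equals the supremum of $\int j_0\cdot\Psi$ over the measurable fields $|\Psi|\le\Lambda(v)$ that annihilate all smooth divergence-free fields.

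Truncate such a field in time and mollify it. Since $\Lambda(v)$ is continuous and positive, multiplication by a factor tending to one restores the constraint. The resulting fields are gradients $\nabla\varphi$ with $\varphi\in C_c^\infty(Q)$. Finally, $\int j_0\cdot\nabla\varphi=(\mathcal D(v),\varphi)$. This proves (4.3).

By part (i) and a diagonal argument, it now suffices to prove the following. For each field $j$ in (4.3) and each $\vartheta\in(0,1)$, there are triples with $u,I\to v$ uniformly and
$$
\limsup_{\epsilon\to0}L^\epsilon/\epsilon\le\int_Q\Lambda(v)|j|+C\vartheta,\tag{D.8}
$$
where $C$ is independent of $\vartheta$.

**Step 2: reduction to $j(0)=0$.** Let $c_n(t)=te^{-nt}$ and define
$$
e(v_n)=e(v)+c_n\operatorname{div}j(0),\qquad j_n=j-c_n'\,j(0)+\nabla\big(\Phi(v_n)-\Phi(v)\big).
$$
For large $n$, the function $v_n$ is a target, $\mathcal D(v_n)+\operatorname{div}j_n=0$, and $j_n(0)=0$. Moreover $v_n\to v$ uniformly and $j_n\to j$ in $L^1$. By another diagonal argument, we may assume $j(0)=0$.

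**Step 3: nearly optimal waves.** Take $\alpha=1$. At a point of $\overline Q$ where $j\ne0$, choose $(\omega,k)$ that nearly attains the supremum in Lemma 3.3(iii). Rotate or reverse $k$ so that $-\sigma'b_1$ has the direction of $j$. For a suitable constant amplitude $c$, the inequalities
$$
\Big|j+\frac{\sigma'}{2\sigma}c^2b_1\Big|<\vartheta,\qquad\tfrac12c^2|z_1|^2<\Lambda(v)|j|+\vartheta\tag{D.9}
$$
hold at that point, and hence in a neighborhood. At a point where $j=0$, take $c=0$. Choose the neighborhoods of points with $t>0$ so that they avoid $\{t=0\}$.

Take a finite subcover and a subordinate smooth partition $\sum\zeta_l^2=1$. Put $a_l=c_l\zeta_l$. These amplitudes vanish at $t=0$. Perturb the $\omega_l$ slightly, so that together with the fixed $\omega_{i,\pm}$ they are rationally independent. The strict inequalities (D.9) persist on the supports of the $\zeta_l$.

The flux of these waves differs from $j$ by a smooth field of supremum norm less than $\vartheta$. Produce this remainder exactly by (A.3), with $B=\vartheta$ and $\zeta=1$. The additional amplitudes are $O(\sqrt\vartheta)$. The whole family satisfies (A.1) and
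$$
\tfrac12\sum_la_l^2|z^l|^2\le\Lambda(v)|j|+C\vartheta .
$$

Apply Proposition A.1 with $\eta=\epsilon$. Integration by parts in time removes the oscillatory terms of $R_3^2$, so
$$
\|R_3\|^2=\frac\epsilon2\sum_l\int_Qa_l^2|z^l|^2+o(\epsilon).
$$
The other equation residuals contribute $O(\epsilon^2)$. Only the additional waves are present at $t=0$, so the initial terms contribute at most $C\vartheta\epsilon+o(\epsilon)$. This proves (D.8) and Theorem 4.3. ∎
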